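\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
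\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\zer}{\mathsf{zer}\,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the generalized metric resolvent: sharp convergence rate,\\ iteration complexity and the second eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the asymptotic worst-case rate of the proximal point scheme with a possibly non-symmetric metric $\cQ$ and a relaxation matrix $\cM$. The known bounds on its sequential error are governed by the smallest eigenvalue $w_1$ of a positive definite matrix built from $\cQ$ and $\cM$. We show that the true rate also involves the second smallest eigenvalue $w_2$. For every admissible pair $(\cQ,\cM)$, the worst case over all maximally monotone operators after $k$ steps is $\sqrt{2/(\e(w_1+w_2)k)}+\cO(1/k)$, and the remainder has exact order $1/k$ if and only if $w_1\neq w_2$. The gain over the known bounds can be arbitrarily large. We also prove that the worst-case number of iterations needed to reach accuracy $\eta$ is $w_2^{-1}\eta^{-2}+\eta^{-1}+w_1^{-1}\log(4/\eta)$, up to absolute constant factors. The key fact is that a nonexpansive orbit spends, up to boundary terms, at most half of its energy along any fixed direction. The results are applied to coordinatewise relaxation and to a primal-dual algorithm.
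\end{abstract}

\section{Introduction}

\subsection{Generalized metric resolvent and its sequential error}
Let $\cH$ be a real Hilbert space with $2\le\dim\cH<\infty$, and let $\cA:\cH\to2^{\cH}$ be maximally monotone with a zero $\bb^\star$. Many splitting methods for the inclusion $\mathbf 0\in\cA\bb$ take the form
\begin{equation}\label{scheme}
\bb^{k+1}=\bb^k+\cM(\cT\bb^k-\bb^k),\qquad \cT=(\cA+\cQ)^{-1}\cQ ,
\end{equation}
where $\cQ$ and $\cM$ are square matrices and $\cM$ is invertible. Xue \cite{xue} calls $\cI+\cM(\cT-\cI)$ the \emph{generalized metric resolvent}. The standard convergence condition, assumed throughout, is that
\begin{equation}\label{cond}
\cS:=\cQ\cM^{-1}\quad\text{and}\quad \cG:=\cQ+\cQ^\top-\cM^\top\cQ\quad\text{are symmetric and positive definite.}
\end{equation}
Under \eqref{cond}, the main result of \cite{xue}, Theorem 5.3, states that $\bb^k$ converges to a zero of $\cA$ and that
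\begin{equation}\label{old}
\|\bb^{k+1}-\bb^k\|_\cS\le\frac1{\sqrt{k+1}}\sqrt{\frac{\lambda_{\max}(\cS)}{\lambda_{\min}(\cM^{-\top}\cG\cM^{-1})}}\;\|\bb^0-\bb^\star\|_\cS .
\end{equation}
For a given pair $(\cQ,\cM)$, we ask for the smallest factor $r_k$ that can stand in front of $\|\bb^0-\bb^\star\|_\cS$ in \eqref{old}.

\subsection{Contributions}
Let $0<w_1\le w_2$ be the two smallest eigenvalues, counted with multiplicity, of
\[
\cW:=\cS^{-1/2}\cM^{-\top}\cG\cM^{-1}\cS^{-1/2}.
\]
Equivalently, they are the two smallest roots of $\det(\cG-t\,\cM^\top\cQ)=0$. The eigenvalue ratio in \eqref{old} is at least $1/w_1$. With no assumption beyond \eqref{cond}, Theorem \ref{t_main} shows that
\[
r_k=\sqrt{\frac{2}{\e\,(w_1+w_2)\,k}}+\cO\Big(\frac1k\Big).
\]
The upper bound is non-asymptotic and independent of the dimension, and the lower bound holds for each individual pair $(\cQ,\cM)$. For large $k$, the coefficient of $1/k$ lies between two absolute multiples of $(w_2-w_1)/(w_2+w_1)$, up to $o(1)$.

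The theorem also gives the iteration complexity up to absolute constant factors, uniformly in $\cQ$, $\cM$ and the accuracy $\eta$. In particular, $1/w_1$ multiplies only a logarithm of $1/\eta$, whereas it multiplies $\eta^{-2}$ in the earlier bounds.

\subsection{Related work}
\paragraph{Relation with \cite{xue,xue2,hy,hmxy}}
Condition \eqref{cond} comes from the prediction-correction framework of He and Yuan; see \cite{hy}. The bound \eqref{old} reappears in \cite[Theorem 1]{xue2}, and a version for a primal-dual method is \cite[Theorem 5.3]{hmxy}. These proofs sum a Fej\'er inequality and use the monotonicity of the sequential error. At best, this gives $r_k\le1/\sqrt{w_1(k+1)}$.

\paragraph{Relation with \cite{gy,lieder,az}}
These are the closest results. They concern a symmetric metric and $\cM=\gamma\cI$, in which case $\cW=\frac{2-\gamma}{\gamma}\cI$. Gu and Yang \cite{gy} proved $r_k^2=k^k/(k+1)^{k+1}$ for $\gamma=1$. Lieder \cite[Theorem 4.9]{lieder} obtained the tight bound $\frac{\gamma}{2-\gamma}k^k/(k+1)^{k+1}$ for $\gamma\in[1,2[$ and $k$ large enough; see also \cite{az}. A general pair $(\cQ,\cM)$ defines an averaged operator in the $\cS$-norm, so for $w_1\le1$ these results yield $r_k\le(1+o(1))/\sqrt{\e w_1k}$. We improve this by the factor $\sqrt{(w_1+w_2)/(2w_1)}$, which is optimal for every pair and is unbounded. Two ingredients are taken from this line of work. The weights in Lemma \ref{l_phase} are the continuous limits of the multipliers of \cite{gy}, and the first example in Lemma \ref{l_lower} is an anisotropic version of their planar rotation.

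\paragraph{Relation with \cite{ds,rs,pic}}
It is classical that nonexpansive dynamics act isometrically on their limit sets \cite{ds,rs}, so that orbits are asymptotically stationary. It is also classical that the positive-frequency part of a real stationary signal is circular \cite{pic}. Lemma \ref{l_equi} is a quantitative combination of these two ideas, obtained through a Littlewood--Paley decomposition.

\paragraph{Relation with \cite{dy,kim,bn}}
For a fixed operator and starting point, the sequential error of an averaged iteration is $o(1/\sqrt k)$ \cite{dy}. That estimate is not uniform in the operator, so it does not bound $r_k$. The accelerated methods of \cite{kim,bn} reach the order $1/k$ by changing the iteration, while we keep \eqref{scheme} as it is.

\subsection{Notations}
For monotone operators we follow \cite{bc}, and we write $\|\bx\|_\cS^2=\langle\cS\bx,\bx\rangle$. The letter $C$ denotes a positive \emph{absolute} constant, which may change from line to line. We put
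\[
w:=\frac{w_1+w_2}{2},\qquad \kappa:=\frac{w_2-w_1}{w_2+w_1}\in[0,1[,\qquad\text{so that}\quad w_1+\kappa w=w .
\]
Let $\bfe_1,\bfe_2$ be orthonormal eigenvectors of $\cW$ for $w_1,w_2$, and let $\Pi$ be the orthogonal projector onto $\bfe_1^\perp$. Then
\begin{equation}\label{W}
\|\bu\|_\cW^2\ge w_1\|\bu\|^2+2\kappa w\|\Pi\bu\|^2,\qquad \bu\in\cH .
\end{equation}
On the complexification of $\cH$, $\|\cdot\|$ is the Hermitian norm and $\bz^\top\bz'$ is the \emph{bilinear} extension of the inner product. The Fourier transform of $(\bv_n)_{n\in\Z}$ is $\hat\bv(\omega)=\sum_n\bv_n\e^{-\ii n\omega}$. An integral without limits stands for $\frac1{2\pi}\int_{-\pi}^{\pi}\cdots\,d\omega$, and $\sigma(\omega):=|1-\e^{\ii\omega}|^2$.

\begin{definition}[Worst-case rate and iteration complexity]
Fix $(\cQ,\cM)$ satisfying \eqref{cond}. The number $r_k$ is the supremum of $\|\bb^{k+1}-\bb^k\|_\cS$ over all maximally monotone $\cA$ on $\cH$, all $\bb^\star\in\zer\cA$, and all sequences \eqref{scheme} with $\|\bb^0-\bb^\star\|_\cS\le1$. For $\eta>0$, we set $N(\eta):=\min\{k\ge0:r_k\le\eta\}$.
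\end{definition}

\section{The generalized metric resolvent}

\subsection{Scheme}
We first bring \eqref{scheme} into a form that depends on $(\cQ,\cM)$ only through $\cW$. Define
\[
\bx_n:=\cS^{1/2}(\bb^n-\bb^\star),\qquad \bu_n:=\bx_n-\bx_{n+1},\qquad \rho_n:=\|\bx_n\|,\qquad \beta_n:=\|\bu_n\| .
\]
Thus $\beta_n=\|\bb^{n+1}-\bb^n\|_\cS$. Let $\cK:=\cS^{1/2}\cM^{-1}\cS^{-1/2}$ and $\cB\by:=\cS^{-1/2}\cA(\bb^\star+\cS^{-1/2}\by)$. Since $\cQ=\cS\cM$, we have
\[
\bu_n=\cS^{-1/2}\cQ(\bb^n-\cT\bb^n),\qquad \bx_n-\cK\bu_n=\cS^{1/2}(\cT\bb^n-\bb^\star).
\]
Hence \eqref{scheme} is equivalent to $\bu_n\in\cB(\bx_n-\cK\bu_n)$. The identity $\cM^{-\top}\cG\cM^{-1}=\cM^{-\top}\cS+\cS\cM^{-1}-\cS$ gives $\cK+\cK^\top=\cI+\cW$. With $\cP:=\frac12(\cI+\cW)$ and $\cN:=\cB^{-1}+\frac12(\cK-\cK^\top)$, the scheme becomes
\begin{equation}\label{normal}
\bx_n\in\cP\bu_n+\cN\bu_n,\qquad \bx_{n+1}=\bx_n-\bu_n .
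\end{equation}
Here $\cN$ is maximally monotone and $\mathbf 0\in\cN\mathbf 0$. As $\cP+\cN$ is maximally and strongly monotone, each $\bx_n$ determines exactly one $\bu_n$.

These substitutions are reversible, so \emph{every} maximally monotone $\cN$ with $\mathbf 0\in\cN\mathbf 0$ arises from some maximally monotone $\cA$ with $\bb^\star=\mathbf 0$. Replacing $\cN$ by $t^{-1}\cN(t\,\cdot)$ rescales the orbits, and therefore $\beta_k\le r_k\rho_0$ for every starting point.

\subsection{Nonexpansive properties}
The next lemma collects known facts (compare \cite[Lemma 5.2]{xue}). Unlike the earlier rate proofs, ours needs item (iii) for all $j$, not only for $j=1$.

\begin{lemma}[Nonexpansiveness]\label{l_basic}
Every orbit of \eqref{normal} has the properties below.

(i) $\rho_{n+1}^2+\|\bu_n\|_\cW^2\le\rho_n^2$ and $\beta_n\le2\rho_n/(1+w_1)$.

(ii) $\beta_{n+1}^2+\|\bu_{n+1}-\bu_n\|_\cW^2\le\beta_n^2$.

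(iii) For every $j\ge1$, the sequence $n\mapsto\|\bx_{n+j}-\bx_n\|$ is non-increasing.

(iv) $\beta_k\le\rho_0/\sqrt{w_1(k+1)}$.
\end{lemma}

\begin{proof}
If $\bx\in(\cP+\cN)\bu$ and $\bx'\in(\cP+\cN)\bu'$, the monotonicity of $\cN$ gives
\[
2\langle\bx-\bx',\bu-\bu'\rangle\ge\|\bu-\bu'\|^2+\|\bu-\bu'\|_\cW^2 ,
\]
that is, $\|(\bx-\bu)-(\bx'-\bu')\|^2+\|\bu-\bu'\|_\cW^2\le\|\bx-\bx'\|^2$. Comparing $(\bx_n,\bu_n)$ with $(\mathbf 0,\mathbf 0)$ proves (i), whose second part uses the Cauchy--Schwarz inequality. Comparing it with $(\bx_{n+j},\bu_{n+j})$ proves (ii) and (iii). By (i) and (ii), $w_1(k+1)\beta_k^2\le\rho_0^2$.
\end{proof}

In particular, $r_k$ is non-increasing, tends to $0$, and satisfies $r_k\le2/(1+w_1)$.

\section{Energy of the orbits}

Lemma \ref{l_basic}-(iv) treats every step $\bu_n$ as if it were parallel to $\bfe_1$. This section shows that, up to boundary terms, at least half of $\sum_n\|\bu_n\|^2$ lies in $\bfe_1^\perp$.

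Fix an orbit and integers $0\le p<q$. For $n\in\Z$, define the stopped orbit and its steps by
\[
\by_n:=\bx_{\min\{\max\{n,p\},q\}},\qquad \bv_n:=\by_n-\by_{n+1}.
\]
Thus $\bv_n=\bu_n$ for $p\le n<q$ and $\bv_n=\mathbf 0$ otherwise. Moreover, $\|\by_n\|\le\rho_p$ and $\|\bv_n\|\le\beta_p$ for all $n$. The boundary terms are measured by
\[
E_p:=\rho_p\beta_p+\beta_p^2/w_1 ,
\]
which does not depend on $q$.

\subsection{Equipartition}

\begin{lemma}[Equipartition of energy]\label{l_equi}
Let $f$ be a real even function on $[-\pi,\pi]$ that is smooth on $]0,\pi]$ and satisfies $|f^{(l)}(\omega)|\le L\omega^{-l}$ there for $0\le l\le5$. Then
\[
2\int f^2\|\Pi\hat\bv\|^2\ge\int f^2\|\hat\bv\|^2-CL^2E_p .
\]
\end{lemma}

\begin{proof}
We may assume $L=1$ and $\beta_p>0$. For a complex vector $\bz$, put
\[
\Phi(\bz):=\|\bz\|^2-2\|\Pi\bz\|^2=2|\bfe_1^\top\bz|^2-\|\bz\|^2 .
\]
We have to show $\int f^2\Phi(\hat\bv)\le CE_p$. The integrand is even, so it suffices to integrate over $]0,\pi]$. We shall use the inequality
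\begin{equation}\label{iso}
\Phi(\bz)\le|\bz^\top\bz| .
\end{equation}
To prove it, multiply $\bz$ by a unimodular scalar so that $\bfe_1^\top\bz$ is real. This changes neither side, and then $2|\bfe_1^\top\bz|^2\le2\|\operatorname{Re}\bz\|^2=\|\bz\|^2+\operatorname{Re}(\bz^\top\bz)$.

\medskip
\emph{Step 1: dyadic decomposition.} Fix a smooth real function $\varphi$, supported in $[1/2,2]$, with $\sum_{l\in\Z}\varphi(2^l\omega)^2=1$ for $\omega>0$. Let $h$ range over $1,\frac12,\frac14,\dots$. The function $1-\sum_h\varphi(\omega/h)^2$ takes values in $[0,1]$ and vanishes on $]0,1]$. Its contribution to the integral is therefore at most
\[
\frac1{\sigma(1)}\int\sigma\|\hat\bv\|^2=\frac1{\sigma(1)}\sum_{n\in\Z}\|\bv_n-\bv_{n-1}\|^2\le\frac{2\beta_p^2+\beta_p^2/w_1}{\sigma(1)}\le CE_p ,
\]
by Lemma \ref{l_basic}-(i),(ii). We claim that for every $h$,
\begin{equation}\label{band}
I_h:=\frac1{2\pi}\int_0^\pi f(\omega)^2\varphi(\omega/h)^2\,\Phi(\hat\bv(\omega))\,d\omega\le C\min\{\rho_p^2h,\ \beta_p^2/h\}.
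\end{equation}
Splitting at $h=\beta_p/\rho_p$ shows that these minima sum to at most $4\rho_p\beta_p$. Hence \eqref{band} implies the lemma.

\medskip
\emph{Step 2: a one-sided filter.} Fix $h$. The function $f(\omega)\varphi(\omega/h)$ on $[-\pi,\pi]$ is smooth and supported in $[h/2,2h]\subset\,]0,\pi[$. Write it as $\sum_{a\in\Z}\phi_a\e^{\ii a\omega}$, let $\psi_a:=\phi_a-\phi_{a-1}$, and set
\[
\bz_n:=\sum_a\phi_a\bv_{n+a}=\sum_a\psi_a\by_{n+a}.
\]
Then $\hat\bz=f\varphi(\cdot/h)\hat\bv$. Parseval's identity and \eqref{iso} give
\begin{equation}\label{Ih}
I_h=\sum_n\Phi(\bz_n)\le\sum_n|\bz_n^\top\bz_n| .
\end{equation}
The symbol $\Psi(\omega):=\sum_a\psi_a\e^{\ii a\omega}=(1-\e^{\ii\omega})f(\omega)\varphi(\omega/h)$ satisfies $\Psi(0)=0$ and $\Psi(\omega)\Psi(-\omega)\equiv0$. In terms of the coefficients,
\begin{equation}\label{cancel}
\sum_a\psi_a=0,\qquad \sum_a\psi_a\psi_{a+j}=0\quad\text{for every }j\in\Z .
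\end{equation}
Furthermore, $|\Psi^{(l)}|\le Ch^{1-l}$ for $0\le l\le5$, and the support of $\Psi$ has length at most $2h$. Integration by parts yields $|\psi_a|\le Ch^2(1+h|a|)^{-5}$. Thus $\sum_a|a|^l|\psi_a|\le Ch^{1-l}$ for $0\le l\le3$, and so
\begin{equation}\label{moments}
\sum_{a,a'}|\psi_a||\psi_{a'}|\,(|a|+|a'|)^l\le Ch^{2-l},\qquad l=1,3 .
\end{equation}

\medskip
\emph{Step 3: near-stationarity of the distances.} For $j\ge1$, let $D_j(n):=\|\by_{n+j}-\by_n\|^2$. Using the first and then the second identity of \eqref{cancel}, we get
\begin{equation}\label{zz}
\bz_n^\top\bz_n=-\frac12\sum_{a,a'}\psi_a\psi_{a'}\|\by_{n+a}-\by_{n+a'}\|^2
=-\sum_{j\ge1}\sum_a\psi_a\psi_{a+j}\big(D_j(n+a)-D_j(n)\big).
\end{equation}
All the series converge absolutely, because $\by$ is bounded.

We have $0\le D_j\le\bar D_j:=\min\{4\rho_p^2,\,j^2\beta_p^2\}$. Write $D_j=D_j'+D_j''$, where $D_j'$ equals $D_j$ on the possibly empty range $p\le n\le q-j$ and vanishes elsewhere. By Lemma \ref{l_basic}-(iii), $D'_j$ is non-increasing on that range, so its total variation on $\Z$ is at most $2\bar D_j$. The function $D_j''$ vanishes unless $p-j<n<p$ or $q-j<n<q$, which leaves at most $2j$ points. Therefore
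\[
\sum_n|D_j(n+a)-D_j(n)|\le(2|a|+4j)\,\bar D_j .
\]
Insert this in \eqref{zz}, put $a'=a+j$, and use $j\le|a|+|a'|$. The result is
\[
\sum_n|\bz_n^\top\bz_n|\le6\sum_{a,a'}|\psi_a||\psi_{a'}|\min\big\{4\rho_p^2(|a|+|a'|),\ \beta_p^2(|a|+|a'|)^3\big\}.
\]
Together with \eqref{Ih} and \eqref{moments}, this proves \eqref{band}.
\end{proof}

\subsection{Dissipation inequalities}
We can now replace $w_1$ by $w$ in the decrease of both $\rho_n^2$ and $\beta_n^2$. Put
\begin{equation}\label{cn}
c_n:=\langle\bx_n,\bu_n\rangle=\tfrac12\big(\rho_n^2-\rho_{n+1}^2+\beta_n^2\big)\ge0 .
\end{equation}

\begin{proposition}[Dissipation at the mean eigenvalue]\label{p_diss}
For all $0\le p<q$ and $\theta>0$:

(i) $\displaystyle w\sum_{n=p}^{q-1}\beta_n^2\le\rho_p^2-\rho_q^2+C\kappa wE_p$;

(ii) $\displaystyle w\sum_{n=p}^{q-1}\big(2\beta_n^2-\theta^2\rho_n^2\big)\le\frac{\beta_p^2-\beta_q^2}{\theta^2}+2w_1c_p+C\kappa w\Big(E_p+\frac{\beta_p^2}{\theta}\Big)$.
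\end{proposition}

\begin{proof}
(i) Lemma \ref{l_equi} with $f=1$ reads $2\sum_{n=p}^{q-1}\|\Pi\bu_n\|^2\ge\sum_{n=p}^{q-1}\beta_n^2-CE_p$. Combine it with \eqref{W} and Lemma \ref{l_basic}-(i).

\medskip
(ii) Let $\Sigma:=\theta^2\sum_{n=p}^{q-1}(2\beta_n^2-\theta^2\rho_n^2)$. By \eqref{W} and Lemma \ref{l_basic}-(ii), it suffices to prove
\begin{align}
\sum_{n=p}^{q-1}\|\bu_{n+1}-\bu_n\|^2&\ge\Sigma-2\theta^2c_p,\label{da}\\
2\sum_{n=p}^{q-1}\|\Pi(\bu_{n+1}-\bu_n)\|^2&\ge\Sigma-C\theta^2E_p-16\,\theta\beta_p^2,\label{db}
\end{align}
and to add these inequalities with the weights $w_1$ and $\kappa w$. Both proofs use $\|\bu\|^2\ge2\langle\bu,\bd\rangle-\|\bd\|^2$ for a suitable $\bd$.

The choice $\bd=\theta^2\bx_{n+1}$ gives
\[
\|\bu_{n+1}-\bu_n\|^2\ge2\theta^2(c_{n+1}-c_n+\beta_n^2)-\theta^4\rho_{n+1}^2 .
\]
Summing over $n$, and using $\rho_{n+1}\le\rho_n$ and $c_q\ge0$, we obtain \eqref{da}.

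For \eqref{db}, consider the symbols
\[
g:=\frac{2\theta^2}{\theta^2+\sigma},\qquad f:=2-g=\frac{2\sigma}{\theta^2+\sigma},
\]
which satisfy
\begin{equation}\label{fg}
\sigma(2g-g^2)=\theta^2f^2,\qquad 2\theta^2g-\sigma g^2=\theta^2g^2,\qquad f^2+g^2\ge2 .
\end{equation}
The function $f$ is the composition of $t\mapsto2/(1+\e^{-t})$, all of whose derivatives are bounded, with $\log\sigma(\omega)-2\log\theta$. Since $\log\sigma(\omega)-2\log\omega$ is smooth on $[0,\pi]$, Lemma \ref{l_equi} applies to $f$ with an absolute constant $L$, whatever the value of $\theta$.

Let $\chi\in\,]0,1[$ solve $(1-\chi)^2=\theta^2\chi$. By the formula for the Poisson kernel, the Fourier coefficients of $g$ are $g_j=2\frac{1-\chi}{1+\chi}\chi^{|j|}$. They are positive with sum $2$, and $\sum_j|g_j-g_{j-1}|=2g_0\le2\theta$. Hence the sequences $\bs_n:=\sum_jg_j\bv_{n-j}$ and $\bd_n:=\bs_n-\bs_{n-1}$ satisfy
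\[
\|\bs_n\|\le2\beta_p,\qquad \|\bd_n\|\le2\theta\beta_p .
\]
The difference $\bv_n-\bv_{n-1}$ equals $\bu_n-\bu_{n-1}$ for $p<n<q$, has norm at most $\beta_p$ for $n\in\{p,q\}$, and vanishes otherwise. So Parseval's identity and \eqref{fg} give
\begin{align}
\sum_{n=p+1}^{q-1}\|\Pi(\bu_n-\bu_{n-1})\|^2
&\ge\sum_{n\in\Z}\Big(2\langle\Pi(\bv_n-\bv_{n-1}),\Pi\bd_n\rangle-\|\Pi\bd_n\|^2\Big)-8\theta\beta_p^2\nonumber\\
&=\theta^2\int f^2\|\Pi\hat\bv\|^2-8\theta\beta_p^2 .\label{high}
\end{align}
Next, summation by parts shows that
\[
\sum_{n=p+1}^q\langle\bx_n,\bd_n\rangle=\sum_{n\in\Z}\langle\bv_n,\bs_n\rangle+\langle\bx_q,\bs_q\rangle-\langle\bx_p,\bs_p\rangle\ge\int g\|\hat\bv\|^2-4\rho_p\beta_p .
\]
Since $\rho_n$ is non-increasing, it follows from \eqref{fg} that
\begin{equation}\label{low}
\theta^4\sum_{n=p}^{q-1}\rho_n^2\ge2\theta^2\sum_{n=p+1}^q\langle\bx_n,\bd_n\rangle-\sum_{n\in\Z}\|\bd_n\|^2\ge\theta^2\int g^2\|\hat\bv\|^2-8\theta^2\rho_p\beta_p .
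\end{equation}
Add twice \eqref{high} to \eqref{low} and apply Lemma \ref{l_equi}. Since $\int(f^2+g^2)\|\hat\bv\|^2\ge2\sum_{n=p}^{q-1}\beta_n^2$, this proves \eqref{db}.
\end{proof}

\section{Convergence analysis}

For $0<\eta\le2$, define
\[
T(\eta):=\frac1{\e w\eta^2},\qquad R(\eta):=\frac\kappa\eta+\Big(1+\frac1{w_1}\Big)\log\frac4\eta+w_1 .
\]

\subsection{Upper bounds}
The boundary term $E_p$ is small only when the steps are already short. We therefore cut the orbit into two phases, and charge each phase to its own share of $\rho_0^2$.

\begin{lemma}[Lengths of the two phases]\label{l_phase}
Let $\rho_0\le1$ and $0<\eta\le2$, and write $T=T(\eta)$, $R=R(\eta)$. Let $m$ be the first index with $\beta_m\le2\eta$.

(i) [First phase] $m\le T(1-\rho_m^2)+CR$.

(ii) [Second phase] If $\ell\ge1$ and $\beta_{m+\ell}>\eta$, then $\ell\le T\rho_m^2+CR$.

(iii) [Total length] If $\beta_k>\eta$, then $k\le T+CR$.
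\end{lemma}

\begin{proof}
(i) The sets $\{n:2^l\eta<\beta_n\le2^{l+1}\eta\}$, $l\ge1$, are intervals that partition $\{0,\dots,m-1\}$. Since $\beta_0\le2$, at most $\log_2(2/\eta)$ of them are nonempty. If the $l$-th one is $\{p,\dots,q-1\}$, we divide Proposition \ref{p_diss}-(i) by $4^lw\eta^2$ and obtain
\[
q-p\le\frac{\rho_p^2-\rho_q^2}{4w\eta^2}+C\Big(\frac{\kappa}{2^l\eta}+\frac1{w_1}\Big).
\]
Sum over $l$ and use $4>\e$.

\medskip
(ii) Put $\varepsilon:=w\eta^2R=R/(\e T)$. By the definition of $R$,
\begin{equation}\label{eps}
\kappa w\eta+(1+w_1+1/w_1)\,w\eta^2\le C\varepsilon .
\end{equation}
For $p\ge m$ we have $\beta_p\le2\eta$, and hence $\kappa wE_p\le C\varepsilon$. Proposition \ref{p_diss}-(i) with $p=m$ and $q=m+\ell$ gives $\ell\le1/(w\eta^2)+CR$. This settles the case $\ell>2/(w\eta^2)$. The case $\ell\le T\rho_m^2$ is trivial, so we assume
\[
T\rho_m^2<\ell\le2/(w\eta^2).
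\]
Choose $\theta:=(w\ell)^{-1/2}$. Then $\theta\ge\eta/\sqrt2$, so that $\kappa w\beta_p^2/\theta\le C\varepsilon$ for $p\ge m$. Set $A_n:=\rho_{m+n}^2$ and $B_n:=\beta_{m+n}^2/\theta^2$. These numbers satisfy
\begin{equation}\label{AB}
A_n/\ell\le\e w\eta^2,\qquad B_n/\ell\le4w\eta^2 .
\end{equation}
Define
\[
X_n:=A_{n+1}-A_n+\frac{B_n}{\ell},\qquad Y_n:=B_{n+1}-B_n+\frac{2B_n-A_n}{\ell}.
\]
For $0\le j<\ell$, Proposition \ref{p_diss} now states that
\begin{equation}\label{XY}
\sum_{n=0}^{j-1}X_n\le C\varepsilon,\qquad \sum_{n=j}^{\ell-1}Y_n\le2w_1c_{m+j}+C\varepsilon .
\end{equation}
The extra term is small on average. Indeed, \eqref{cn}, \eqref{AB}, \eqref{eps} and $w_1\le w$ give
\begin{equation}\label{cavg}
\frac1\ell\sum_{j=0}^{\ell-1}2w_1c_{m+j}\le w_1\Big(\frac{A_0}{\ell}+4\eta^2\Big)\le C\varepsilon .
\end{equation}

Let $\mu(t):=(1-t)\e^t$ and $\lambda(t):=t\e^t$, and put $\mu_n:=\mu(n/\ell)$, $\lambda_n:=\lambda(n/\ell)$. The sequence $\mu_n$ decreases from $\mu_0=1$ to $\mu_\ell=0$. The sequence $\lambda_n$ increases from $\lambda_0=0$ to $\lambda_\ell=\e$, in increments of at most $2\e/\ell$. By Abel summation, \eqref{XY} and \eqref{cavg},
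\begin{equation}\label{abel}
\sum_{n=0}^{\ell-1}(\mu_{n+1}X_n+\lambda_{n+1}Y_n)=\sum_{j=0}^{\ell-1}\Big((\mu_j-\mu_{j+1})\sum_{n=0}^{j-1}X_n+(\lambda_{j+1}-\lambda_j)\sum_{n=j}^{\ell-1}Y_n\Big)\le C\varepsilon .
\end{equation}
With $V_n:=\mu_nA_n+\lambda_nB_n$, the $n$-th term on the left equals
\[
V_{n+1}-V_n+\Big[\mu_n-\mu_{n+1}-\frac{\lambda_{n+1}}\ell\Big]A_n+\Big[\lambda_n-\lambda_{n+1}+\frac{\mu_{n+1}+2\lambda_{n+1}}\ell\Big]B_n .
\]
Since $\mu'=-\lambda$ and $\lambda'=\mu+2\lambda$, Taylor's formula bounds both brackets by $C/\ell^2$ in modulus. By \eqref{AB} and \eqref{eps}, their total contribution is at most $Cw\eta^2\le C\varepsilon$ in modulus. So \eqref{abel} gives $V_\ell\le V_0+C\varepsilon$. Finally, $V_0=\rho_m^2$ and $V_\ell=\e w\ell\beta_{m+\ell}^2>\ell/T$. Multiplying by $T$ proves (ii).

\medskip
(iii) If $k\le m$, use (i). Otherwise, add (i) and (ii) with $\ell=k-m$.
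\end{proof}

\subsection{Lower bounds}
Three kinds of orbit account for the three terms of the complexity. The second one is the familiar Huber-type example. Put $\nu:=(1+w)/2$ and $\nu_1:=(1+w_1)/2$.

\begin{lemma}[Slow orbits]\label{l_lower}
For every pair $(\cQ,\cM)$ satisfying \eqref{cond}, we have the following estimates.

(i) [Rotation] If $w(k+1)\ge\nu^2$, then $r_k^2\ge\dfrac1{\e w(k+1)}$. Moreover, as $k\to\infty$,
\[
r_k\ge\frac1{\sqrt{\e wk}}+\frac{\kappa}{2\sqrt\e\,k}-\cO(k^{-3/2}),
\]
where the implied constant depends on $w_1$ and $w_2$.

(ii) [Translation] $r_k\ge1/(k+\nu_1)$.

(iii) [Oscillation] If $w_1<1$, then $r_k\ge\dfrac2{1+w_1}\Big(\dfrac{1-w_1}{1+w_1}\Big)^k$.
\end{lemma}

\begin{proof}
In each case we choose the operator $\cN$ in \eqref{normal}.

(i) Let $\tau\ge0$, $\delta:=\kappa w/2$ and $\zeta:=\sqrt{\tau^2+\delta^2}$, and take the skew matrix $\cN=\zeta(\bfe_2\bfe_1^\top-\bfe_1\bfe_2^\top)$. The plane spanned by $\bfe_1,\bfe_2$ is invariant, and on it
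\[
\cP+\cN=\nu\cI+\cJ,\qquad \cJ=\begin{bmatrix}-\delta&-\zeta\\ \zeta&\delta\end{bmatrix},\qquad \cJ^2=-\tau^2\cI .
\]
For $\bx_0$ in this plane, $\bu_k=F(\nu\cI+\cJ)\bx_0$ with $F(z)=(z-1)^k/z^{k+1}$. The matrix $F(\nu\cI+\cJ)$ has the eigenvalue $\xi:=F(\nu+\ii\tau)$. Its norm is at least $|\xi|$, so
\[
r_k^2\ge|\xi|^2=\frac1{\nu^2+\tau^2}\Big(1-\frac{w}{\nu^2+\tau^2}\Big)^k .
\]
The choice $\nu^2+\tau^2=w(k+1)$ proves the first assertion, because $(1-\frac1{k+1})^k\ge1/\e$.

For $\tau>0$ we have $F(\nu\cI+\cJ)=(\operatorname{Re}\xi)\cI+\tau^{-1}(\operatorname{Im}\xi)\cJ$. If $\bx_0=(\bfe_1+\bfe_2)/\sqrt2$, then $\cJ\bx_0$ is orthogonal to $\bx_0$ and has norm $\zeta+\delta\ge\tau+\delta$. Hence
\begin{equation}\label{im}
r_k\ge|\operatorname{Im}\xi|\,(1+\delta/\tau).
\end{equation}
Take $\tau=k/(\pi j)$ with $j=\lceil\pi^{-1}\sqrt{k/w}\,\rceil$, so that $\tau=\sqrt{wk}\,(1+\cO(k^{-1/2}))$. Then
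\[
\arg\xi=-\frac\pi2-k\arctan\frac{\nu-1}\tau+(k+1)\arctan\frac\nu\tau=-\frac\pi2+\pi j+\cO(k^{-1/2}),
\]
and thus $|\operatorname{Im}\xi|=|\xi|(1+\cO(1/k))$. Put $t:=wk/(\nu^2+\tau^2)=1+\cO(k^{-1/2})$. Since $t\e^{-t}$ has a critical point at $t=1$,
\[
wk|\xi|^2=t(1-t/k)^k=\e^{-1}+\cO(1/k).
\]
Substituting these expansions in \eqref{im} proves the second assertion.

\medskip
(ii) Let $\cN$ be the normal cone operator of the closed ball with center $\mathbf 0$ and radius $t=1/(k+\nu_1)$, and let $\bx_0=\bfe_1$. The vectors $\bx_n=(1-nt)\bfe_1$ and $\bu_n=t\bfe_1$ satisfy $\bx_n-\cP\bu_n=(k-n)t\bfe_1\in\cN\bu_n$ for $0\le n\le k$. Hence $\beta_k=t$.

\medskip
(iii) For $\cN=0$ and $\bx_0=\bfe_1$, we have $\bu_k=\nu_1^{-1}(1-1/\nu_1)^k\bfe_1$.
\end{proof}

\subsection{The sharp rate}

\begin{theorem}[Sharp convergence rate and iteration complexity]\label{t_main}
There is an absolute constant $C$ such that, for every pair $(\cQ,\cM)$ satisfying \eqref{cond}, the three statements below are true.

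(i) [Sequential error] For every maximally monotone $\cA$, every $\bb^\star\in\zer\cA$, every sequence \eqref{scheme} and every $k\ge1$,
\[
\|\bb^{k+1}-\bb^k\|_\cS\le\bigg(\sqrt{\frac2{\e\,(w_1+w_2)\,k}}+\frac Ck\Big(1+\frac1{w_1}\Big)\bigg)\|\bb^0-\bb^\star\|_\cS .
\]

(ii) [Exact constant and second-order term] The numbers $\Delta_k:=r_k-\sqrt{2/(\e(w_1+w_2)k)}$ satisfy
\[
\frac1{2\sqrt\e}\cdot\frac{w_2-w_1}{w_2+w_1}\le\liminf_{k\to\infty}k\Delta_k\le\limsup_{k\to\infty}k\Delta_k\le C\,\frac{w_2-w_1}{w_2+w_1}.
\]
In particular, $\lim_{k\to\infty}k\,r_k^2=2/(\e(w_1+w_2))$.

(iii) [Iteration complexity] For $0<\eta\le1/(1+w_1)$,
\[
\frac1C\Big(\frac1{w_2\eta^2}+\frac1\eta+\frac1{w_1}\log\frac4\eta\Big)\le N(\eta)\le\frac2{\e\,(w_1+w_2)\,\eta^2}+C\Big(\frac1\eta+\frac1{w_1}\log\frac4\eta\Big).
\]
\end{theorem}

\begin{proof}
(i) We have $0<r_k\le2/(1+w_1)$. For each $\eta\in\,]0,r_k[$ there is an orbit with $\rho_0\le1$ and $\beta_k>\eta$. Applying Lemma \ref{l_phase}-(iii) and letting $\eta\uparrow r_k$, we get $k\le T(r_k)+CR(r_k)$. This can be written as
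\[
r_k^2\le\frac1{\e wk}+\frac{C\,r_kR(r_k)}k\;r_k .
\]
For non-negative numbers, $r^2\le a^2+br$ implies $r\le a+b$. Hence
\begin{equation}\label{final}
r_k\le\frac1{\sqrt{\e wk}}+\frac{C\,r_kR(r_k)}k .
\end{equation}
Since $r_k\log(4/r_k)\le4$ and $w_1r_k\le2$, we have $r_kR(r_k)\le7(1+1/w_1)$, which proves (i).

\medskip
(ii) As $k\to\infty$, we have $r_k\to0$ and therefore $r_kR(r_k)\to\kappa$. The upper bound follows from \eqref{final}. The lower bound is Lemma \ref{l_lower}-(i).

\medskip
(iii) Write $N=N(\eta)$, $T=T(\eta)$ and $H:=\eta^{-1}+w_1^{-1}\log(4/\eta)$. By hypothesis, $\eta<1$ and $\nu_1\le1/(2\eta)$. Lemma \ref{l_lower}-(ii) gives $N\ge1/\eta-\nu_1\ge1/(2\eta)$. In particular, $N\ge1$ and $r_{N-1}>\eta$. Lemma \ref{l_phase}-(iii) then yields $N\le1+T+CR(\eta)$. Since $1+R(\eta)\le7H$, the upper bound follows.

Next we show $H\le CN$. If $w_1>1/2$, then $H\le9/\eta\le18N$. If $w_1\le1/2$, then $\frac{1-w_1}{1+w_1}\ge\e^{-3w_1}$, and Lemma \ref{l_lower}-(iii) gives $\eta\ge r_N\ge\frac43\e^{-3w_1N}$. In this case $w_1^{-1}\log\frac4\eta\le Cw_1^{-1}\log\frac4{3\eta}\le CN$, and again $H\le CN$.

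Since $1/(w_2\eta^2)\le\e T$, it remains to show $T\le CN$. Suppose first that $1/\eta<2(1+w)$. Then $T\le4/\eta$ if $w\ge1$, and $T\le16/w_1$ if $w<1$. In both cases $T\le CH\le CN$. Suppose now that $1/\eta\ge2(1+w)$. Then $wT\ge4\nu^2\ge4w$. The integer $k:=\lceil T\rceil-2$ satisfies $\frac34T\le k+1<T$, so $w(k+1)\ge\nu^2$. Lemma \ref{l_lower}-(i) gives $r_k^2>1/(\e wT)=\eta^2$, and hence $N\ge k+1\ge\frac34T$.
\end{proof}

\begin{remark}
The restriction on $\eta$ in (iii) is mild, because $r_0\le2/(1+w_1)$. By (ii), the term of order $1/k$ in (i) is necessary whenever $w_1<w_2$. A matrix relaxation thus agrees with the scalar case $\cW=w\cI$ to first order, and it is strictly slower to second order unless $w_1=w_2$.
\end{remark}

\section{Applications to first-order operator splitting algorithms}

To use Theorem \ref{t_main}, one only needs the two smallest roots of $\det(\cG-t\cM^\top\cQ)$. The upper bounds hold for every operator $\cA$. The lower bounds refer to the class of all maximally monotone operators, and they need not persist in a structured subclass.

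\subsection{Coordinatewise relaxation}

\begin{example}[Proximal point algorithm with diagonal relaxation]
Let $\cQ=\cI$ and $\cM=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$ with $2>\gamma_1\ge\dots\ge\gamma_d>0$. Then $\cS=\cM^{-1}$, $\cG=2\cI-\cM$ and $w_i=(2-\gamma_i)/\gamma_i$. Theorem \ref{t_main}-(ii) gives
\[
\lim_{k\to\infty}k\,r_k^2=\frac{\bar\gamma}{\e\,(2-\bar\gamma)},\qquad \bar\gamma:=\frac{2\gamma_1\gamma_2}{\gamma_1+\gamma_2}.
\]
The effective relaxation is therefore the harmonic mean of the two largest parameters. For fixed $\gamma_2$, the limit stays bounded as $\gamma_1\uparrow2$, whereas every bound based on $w_1$ alone diverges.
\end{example}

\subsection{A primal-dual algorithm}

\begin{example}[Generalized Chambolle--Pock algorithm]
Consider $\min_\bx\max_\by f(\bx)-\langle\by,\bA\bx\rangle-g(\by)$, where $f$ and $g$ are proper, lower semi-continuous and convex, and a saddle point exists. Suppose that $\bA$ has at least two rows and two columns, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ be its singular values. The algorithm of He, Ma, Xu and Yuan \cite[Eqs.\ (1.5), (4.1)]{hmxy}, with parameters $\alpha\in[0,1[$ and $s_1,s_2>0$, is \eqref{scheme} with
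\[
\cA=\begin{bmatrix}\partial f&-\bA^\top\\ \bA&\partial g\end{bmatrix},\qquad
\cQ=\begin{bmatrix}s_1\mathbf I&\bA^\top\\ \alpha\bA&s_2\mathbf I\end{bmatrix},\qquad
\cM=\begin{bmatrix}\mathbf I&\mathbf 0\\ -\frac{1-\alpha}{s_2}\bA&\mathbf I\end{bmatrix}.
\]
Condition \eqref{cond} holds if $s_1s_2>(1-\alpha+\alpha^2)\varsigma_1^2$ \cite[Proposition 4.1]{hmxy}. In singular bases of $\bA$, the pencil $\cG-t\cM^\top\cQ$ splits into scalar blocks with root $1$ and $2\times2$ blocks with determinant
\[
(s_1s_2-\alpha\varsigma_i^2)(1-t)^2-(1-\alpha)^2\varsigma_i^2 .
\]
Consequently,
\[
w_i=1-\frac{(1-\alpha)\,\varsigma_i}{\sqrt{s_1s_2-\alpha\varsigma_i^2}},\qquad i=1,2 .
\]
The pointwise estimate \cite[Theorem 5.3]{hmxy} leads to a complexity of $1/(w_1\eta^2)$, and $w_1\to0$ as the step sizes approach the boundary of the admissible region. If $\varsigma_2<\varsigma_1$, however, $w_2$ has a positive limit there. For $\alpha=\frac12$, this limit is $1-\varsigma_2/\sqrt{3\varsigma_1^2-2\varsigma_2^2}$. By Theorem \ref{t_main}-(iii), the coefficient of $\eta^{-2}$ then stays bounded, and the only term that grows is $w_1^{-1}\log(4/\eta)$.
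\end{example}

\section{Conclusions}
The worst-case sequential error of the generalized metric resolvent is governed by the mean of the two smallest eigenvalues of $\cW$, because a slowly converging orbit has to rotate, and a rotation occupies two directions equally. This yields the exact leading constant for every admissible pair $(\cQ,\cM)$, the order of the next term, and the iteration complexity up to absolute constant factors. We have not computed the constant $C$. For $w_1<w_2$, the exact coefficient of $1/k$ in the expansion of $r_k$ remains open.

\end{document}
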